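\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsthm}
\usepackage{amsmath}
\usepackage{amssymb}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem*{prf}{Proof}
\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\im}{im}

\title{Bukh--Cox Bounds for Subspace Packings of Small Excess}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how large the smallest principal angle among $n\geq4$ subspaces of dimension $r$ in $\R^d$ or $\C^d$ can be when $d=(n-1)r-q$ and $0<q<r$. The Welch bound is never attained in this range. When $(n-2)q\leq r$, we show that the spark bound is attained. Otherwise, we prove a bound that is strictly stronger than both. It is attained exactly when there is an equi-isoclinic tight fusion frame of $n$ subspaces of dimension $q$ in dimension $r+q$. In particular, every equiangular tight frame of $n>k\geq3$ vectors in dimension $k$ produces an optimal packing of $(k-1)$-dimensional subspaces that is not tight. For $q=1$ and $n$ beyond the Gerzon bound, a Delsarte-style argument gives a further improvement, whose cases of equality we also determine.
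\end{abstract}

\section{Introduction}

The \textit{subspace packing problem} asks for $n$ subspaces of dimension $r$ in $\F^d$, where $\F\in\{\R,\C\}$, whose smallest principal angle is as large as possible. It goes back to work of Lemmens and Seidel \cite{LemSei}, and much of the current interest comes from the recovery of block-sparse signals \cite{EldKupBol,CalThoXie}. The main source of optimal packings has been equality in the Welch bound; see \cite{Harmonic,Radon,Symmetric} for recent constructions. For lines, Bukh and Cox \cite{BukCox} found a stronger bound that applies when $n$ is only slightly larger than $d$. Magsino, Mixon and Parshall \cite{MagMixPar} then derived both bounds from a single duality lemma, using a linear program for the second. Glazyrin \cite{Gla} developed a more general linear programming method, also for lines. We ask what this duality says about subspaces.

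Let $N(d,r,n)$ be the set of matrices $X=[X_1|\cdots|X_n]$ in which each $X_i\in\F^{d\times r}$ has orthonormal columns. The \textit{block coherence} of $X$ is
\[
\mu(X):=\max_{i\neq j}\|X_i^*X_j\|,
\]
where $\|\cdot\|$ is the operator norm. Suppose $d>r$ and the \textit{excess} $k:=nr-d$ is positive. The Welch bound \cite{DhiHeaStrTro,CalThoXie} and the spark bound of Iverson and O \cite[Theorem~3.1]{IveO} state that
\begin{equation}\label{eq:known}
\mu(X)\geq\sqrt{\frac{k}{d(n-1)}}
\qquad\text{and}\qquad
\mu(X)\geq\frac{1}{\lfloor d/r\rfloor}.
\end{equation}
Equality in the first characterizes \textit{equi-isoclinic tight fusion frames}. An $\mathrm{EITFF}_\F(d,r,n)$ is a sequence of $n$ orthogonal projections $Q_i$ of rank $r$ on $\F^d$ that sum to a multiple of $I$ and satisfy $Q_iQ_jQ_i=\sigma^2Q_i$ for all $i\neq j$ and some constant $\sigma$. The case of rank one is an \textit{equiangular tight frame} (ETF).

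If $k\leq r$, then a direct sum of $r$ regular simplices attains the spark bound. The first nontrivial range is therefore
\begin{equation}\label{eq:range}
n\geq4,\qquad k=r+q,\qquad 0<q<r,\qquad d=(n-1)r-q,
\end{equation}
and we assume \eqref{eq:range} throughout. This range is empty for lines. It contains no EITFF, since the Naimark complement would consist of $r$-dimensional subspaces of $\F^k$, any two of which intersect. To our knowledge, \eqref{eq:known} gives the best bounds previously available here.

We show that the spark bound is attained when $(n-2)q\leq r$. When $(n-2)q>r$, we prove
\begin{equation}\label{eq:main}
\mu(X)\geq\frac{r}{(n-1)(r-q+q\sigma)},
\qquad
\sigma:=\sqrt{\frac{nq-k}{k(n-1)}}.
\end{equation}
This is strictly stronger than both bounds in \eqref{eq:known}, and it is attained if and only if an $\mathrm{EITFF}_\F(k,q,n)$ exists. For $q=1$ and large $n$, no such frame exists, and we obtain a better bound that is attained by repeating a maximal ETF. For example, $n\geq4$ planes in $\C^{2n-3}$ satisfy $\mu\geq9/(7n-9)$, and equality is possible exactly when $9$ divides $n$.

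Our plan follows that of \cite{MagMixPar}. Section~II proves a duality lemma. For lines, the dual object is scaled to be a tight frame, but for subspaces this scaling loses too much. We use a different one, which lets us pass to the orthogonal complements of the dual subspaces. Section~III combines the lemma with a linear polynomial to prove \eqref{eq:main}, and Section~IV combines it with the quadratic polynomial of \cite{MagMixPar}.

\section{A Bukh--Cox Lemma for Subspaces}

We write $\|\cdot\|_F$ and $\|\cdot\|_*$ for the Frobenius and nuclear norms. Fix $X\in N(d,r,n)$, put $\mu=\mu(X)>0$, and define $\nu$ and $p$ by
\begin{equation}\label{eq:nup}
\nu:=n-1-\frac1\mu,
\qquad
np:=1+\frac{1}{(n-1)\mu^2}=n-2\nu+\frac{\nu^2}{n-1}.
\end{equation}
Lower bounds on $\mu$ amount to lower bounds on $\nu$.

A \textit{dual} of $X$ consists of a matrix $Y=[Y_1|\cdots|Y_n]\in\F^{\ell\times nr}$ of rank $\ell\geq1$ with $XY^*=0$, together with subspaces $V_i\subseteq\F^\ell$ such that $\im Y_i\subseteq V_i$. Given a dual, let $P_i$ be the orthogonal projection onto $V_i$, and put
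\[
\rho_i:=Y_iY_i^*,\qquad Q_i:=I-P_i,\qquad
R:=\frac1\ell\sum_i\tr Q_i,\qquad \Omega:=\sum_iQ_i-RI.
\]
Then $R<n$ and $\tr\Omega=0$. We call $R$ the \textit{redundancy} of the dual. Since $\dim\ker X\geq k$, there is a dual with $\ell=k$ and $\dim V_i=r$ for all $i$. We call such a dual \textit{standard}; its redundancy is $nq/k$. Any surjective linear map $M\colon\F^\ell\to\F^{\ell'}$ with $\ell'\geq1$ produces another dual $(MY,MV_i)$.

Part (i) of the following is the block form of the inequality used in \cite{BukCox,MagMixPar}.

\begin{lemma}\label{lem:dual}
Every dual of $X$ satisfies
\begin{enumerate}
\item[(i)] $\sum_i\tr\rho_i\leq\mu\sum_{i\neq j}\|Y_i^*Y_j\|_*$,
\item[(ii)] $np\,\rho_i\preceq\sum_j\rho_j$ for every $i$, and
\item[(iii)] $np\,\ell\leq\sum_i\dim V_i$, that is, $p\leq1-R/n$.
\end{enumerate}
\end{lemma}

\begin{prf}
The equation $X_i^*XY^*=0$ reads $Y_i^*=-\sum_{j\neq i}X_i^*X_jY_j^*$. Multiply on the right by $Y_i$, take traces, and use $|\tr AB|\leq\|A\|\|B\|_*$ to get (i). The same equation and Cauchy--Schwarz give
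\[
\|Y_i^*v\|^2\leq(n-1)\mu^2\sum_{j\neq i}\|Y_j^*v\|^2
\]
for every $v$, which is (ii). For (iii), apply $M=(YY^*)^{-1/2}$ so that $\sum_j\rho_j=I$. Then (ii) gives $np\,\rho_i\preceq P_i$, and we sum the traces. \qed
\end{prf}

For lines, one now takes $Y$ to be tight and maximizes the right-hand side of (i). This does not give \eqref{eq:main} or the bounds of Section~IV. For instance, let $r=2$, $k=3$ and $Y_i=1\oplus\sqrt2z_i$, where $z_i$ runs equally often through an ETF of four vectors in $\C^2$. This $Y$ is tight, and $\sum_{i,j}\|Y_i^*Y_j\|_*/\|Y\|_F^2=(3+\sqrt3)n/6$, whereas the bound for planes in the introduction requires $7n/9$.

Instead, given $s>0$, we call a dual \textit{$s$-balanced} if
\begin{equation}\label{eq:balanced}
\sum_i(s\rho_i+P_i)=(1+s)(n-R)I.
\end{equation}
This lies between tightness and the radial isotropic position of Barthe \cite{Bar} and Forster \cite{For}. The next proof adapts the usual variational argument for that position; compare \cite{BenCarChrTao}.

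\begin{lemma}\label{lem:balance}
Let $s>0$, and suppose a dual satisfies
\begin{equation}\label{eq:stable}
\sum_i\dim(E\cap V_i)<(1+s)(n-R)\dim E
\end{equation}
for every nonzero proper subspace $E$ of $\F^\ell$. Then $(MY,MV_i)$ is $s$-balanced for some invertible $M$.
\end{lemma}

\begin{prf}
Put $c=(1+s)(n-R)$, and let the columns of $Z_i$ be an orthonormal basis for $V_i$. For $T\succ0$, define
\[
\Psi(T):=s\tr(TYY^*)+\sum_i\log\det(Z_i^*TZ_i)-c\log\det T,
\]
where an empty determinant is $1$. At a minimizer,
\[
sYY^*+\sum_iZ_i(Z_i^*TZ_i)^{-1}Z_i^*=cT^{-1}.
\]
Multiplying on both sides by $M=T^{1/2}$ gives \eqref{eq:balanced} for the new dual. It remains to show that a minimizer exists.

Take a sequence of matrices $T$ along which $\Psi$ decreases to its infimum, and let $t_1\geq\cdots\geq t_\ell$ denote their eigenvalues. After passing to a subsequence, corresponding orthonormal eigenbases converge to a basis $e_1,\ldots,e_\ell$. Put $E_b=\mathrm{span}\{e_{b+1},\ldots,e_\ell\}$. Select a basis greedily from the list $Z_i^*e_1,\ldots,Z_i^*e_\ell$, and let $B_i$ be the set of selected indices. Exactly $\dim(E_b\cap V_i)$ members of $B_i$ exceed $b$. By the Cauchy--Binet formula, $\det(Z_i^*TZ_i)$ is eventually at least a fixed positive multiple of $\prod_{a\in B_i}t_a$.

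Write $\log t_a=\log t_1-\sum_{b<a}\log(t_b/t_{b+1})$, and let $\epsilon>0$ be the least eigenvalue of $sYY^*$. Then
\[
\Psi(T)\geq\epsilon t_1-s(n-R)\ell\log t_1
+\sum_{b=1}^{\ell-1}\Big(c\dim E_b-\sum_i\dim(E_b\cap V_i)\Big)\log\frac{t_b}{t_{b+1}}-O(1).
\]
The coefficients in the sum are positive by \eqref{eq:stable}, and $\Psi$ is bounded above along the sequence. Hence $t_1$ is bounded away from $0$ and $\infty$, and each $t_b/t_{b+1}$ is bounded. The sequence therefore has a positive definite limit point, which is a minimizer. \qed
\end{prf}

We need some standard identities for pairs of projections; see \cite{AvrSeiSim}. Define
\[
K_{ij}:=P_i+P_j-I=I-Q_i-Q_j,\qquad S_{ij}:=|K_{ij}|,\qquad J_{ij}:=\operatorname{sgn}K_{ij},
\]
where $\operatorname{sgn}0:=1$. We omit the subscripts when the pair is fixed. Then $J$ is a Hermitian unitary, $K=JS=SJ$, $0\preceq S\preceq I$, and $S_{ii}=I$. Moreover,
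\begin{equation}\label{eq:two}
KP_i=P_jK,\qquad S^2P_i=P_iP_jP_i,\qquad S^2Q_i=Q_iQ_jQ_i,
\end{equation}
and $S$ commutes with $P_i$ and $P_j$. The matrix $P_i-P_j$ anticommutes with $K$ and has square $I-K^2$. Thus, for $|x|<1$, the eigenvalues $x$ and $-x$ of $K$ have the same multiplicity. If $h(1)=0$, it follows that $\tr Kh(S)=0$, that is,
\begin{equation}\label{eq:swap}
\tr (P_i+P_j)h(S)=\tr(Q_i+Q_j)h(S).
\end{equation}

The main lemma eliminates $Y$ and leaves only the angles between the subspaces $V_i^\perp$. Its upper bound on $\nu$ is harmless, because we will use it to prove the reverse inequality.

\begin{lemma}\label{lem:main}
Let $0<s<1$, and suppose $X$ has an $s$-balanced dual for which
\[
0<R\leq ns,\qquad p\geq\frac12,\qquad \nu\leq\frac{R}{1+s}.
\]
Put $\eta:=(1-p)/p$ and
\[
h(x):=1-x-\frac{\eta}{2s}\cdot\frac{(1-x)(x-s)^2}{1+x}.
\]
Then
\begin{equation}\label{eq:key}
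\nu(n-R)\ell\geq\sum_{i\neq j}\tr Q_ih(S_{ij})+\frac{1}{2s}\|\Omega\|_F^2.
\end{equation}
\end{lemma}

\begin{prf}
Lemma~\ref{lem:dual}(iii) gives $p<1$, so $0<\eta\leq1$. Put $\Delta_i:=\rho_i-P_i$, and note that $\Delta_i=P_i\Delta_iP_i$. By \eqref{eq:balanced},
\begin{equation}\label{eq:delta}
\sum_i\Delta_i=\frac{1+s}{s}\,\Omega,\qquad \sum_i\tr\rho_i=(n-R)\ell.
\end{equation}

\textit{Step 1: Operator bounds.}
Let $m:=\max_i\|\rho_i\|>0$ and $\Sigma:=\sum_i\rho_i$. Let $v$ be a unit eigenvector for the least eigenvalue $\beta$ of $\sum_iP_i$. By \eqref{eq:balanced}, $v$ is a top eigenvector of $\Sigma$, and $s\|\Sigma\|=(1+s)(n-R)-\beta$. Lemma~\ref{lem:dual}(ii) and $\rho_i\preceq mP_i$ give
\[
np\,m\leq\|\Sigma\|=v^*\Sigma v\leq m\beta,
\]
and so
\begin{equation}\label{eq:lower}
\sum_jP_j\succeq np\,I.
\end{equation}
By \eqref{eq:nup}, we have $n-R-np\leq2\nu-R\leq R(1-s)/(1+s)$. Therefore,
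\begin{equation}\label{eq:m}
m\leq\frac{\|\Sigma\|}{np}\leq1+\frac{(1+s)(n-R-np)}{snp}\leq1+\frac{R(1-s)}{snp}\leq3-2s.
\end{equation}

\textit{Step 2: A remainder term.}
Fix $i<j$, and put $F=S^{1/2}Y_i$ and $H=JS^{1/2}Y_jU$ for a unitary $U\in\F^{r\times r}$. Since $F^*H=Y_i^*KY_jU=Y_i^*Y_jU$, we may choose $U$ so that $\tr F^*H=\|Y_i^*Y_j\|_*$. Define
\[
g_{ij}:=\|F-H\|_F^2=\tr S\rho_i+\tr S\rho_j-2\|Y_i^*Y_j\|_*,
\qquad g:=\sum_{i<j}g_{ij}.
\]
Then Lemma~\ref{lem:dual}(i) and \eqref{eq:delta} yield
\begin{equation}\label{eq:start}
\nu(n-R)\ell\geq\sum_{i<j}\big(\tr\rho_i+\tr\rho_j-2\|Y_i^*Y_j\|_*\big)
=g+\sum_{i,j}\tr\rho_i(I-S_{ij}).
\end{equation}

Next we bound $g$ from below. From $FF^*-HH^*=F(F-H)^*+(F-H)H^*$, we get $\|FF^*-HH^*\|_F^2\leq4mg_{ij}$. By \eqref{eq:two}, we have $JS^{1/2}P_jS^{1/2}J=KP_jJ=P_iS$, and hence
\[
FF^*-HH^*=S^{1/2}\Delta_iS^{1/2}-JS^{1/2}\Delta_jS^{1/2}J.
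\]
The Frobenius inner product of the two terms is $\tr(\Delta_iK\Delta_jK)=\tr(\Delta_i\Delta_j)$, because $P_iKP_j=P_iP_j$. We expand the square, sum over $i<j$, and use $S_{ii}=I$ to obtain
\[
4mg\geq\sum_{i,j}\tr(\Delta_iS_{ij}\Delta_iS_{ij})-\Big\|\sum_i\Delta_i\Big\|_F^2.
\]
By \eqref{eq:delta}, this says
\begin{equation}\label{eq:D}
D:=\sum_{i,j}\tr(\Delta_iS_{ij}\Delta_iS_{ij})\leq4mg+\frac{(1+s)^2}{s^2}\|\Omega\|_F^2.
\end{equation}

\textit{Step 3: Diagonal entries.}
For each ordered pair $(i,j)$, choose an orthonormal basis of $V_i$ consisting of eigenvectors of $S_{ij}$. Let $x_a\in[0,1]$ be the eigenvalues, and let $\delta_{ab}$ be the entries of $\Delta_i$ in this basis. We suppress their dependence on $(i,j)$. By \eqref{eq:two} and \eqref{eq:lower},
\[
D=\sum_{i,j,a,b}x_ax_b|\delta_{ab}|^2,
\qquad
0\leq\sum_{i,j}\tr\Delta_i^2(P_j-pI)=\sum_{i,j,a,b}\Big(\frac{x_a^2+x_b^2}{2}-p\Big)|\delta_{ab}|^2.
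\]
Subtracting the second sum from $(1-p)D$ gives
\[
(1-p)D\geq\sum_{i,j,a,b}\Big(p(1-x_ax_b)-\frac12(x_a-x_b)^2\Big)|\delta_{ab}|^2.
\]
Each term is nonnegative, since $p\geq1/2$ and $1-xy\geq|x-y|\geq(x-y)^2$ on $[0,1]^2$. Keeping only the terms with $a=b$, we find
\begin{equation}\label{eq:diag}
\sum_{i,j,a}(1-x_a^2)\delta_{aa}^2\leq\eta D.
\end{equation}

\textit{Step 4: Conclusion.}
For $t\in\R$ and $x\in[0,1]$, we have
\begin{align*}
(1+t)(1-x)&=1-x+\frac{t(1-x^2)}{1+s}+\frac{t(1-x)(s-x)}{1+s}\\
&\geq h(x)+\frac{t(1-x^2)}{1+s}-\frac{s\,t^2(1-x^2)}{2\eta(1+s)^2},
\end{align*}
by the AM--GM inequality applied to the last term. Take $(t,x)=(\delta_{aa},x_a)$ and sum over $i,j,a$. The left-hand side sums to $\sum_{i,j}\tr\rho_i(I-S_{ij})$. On the right, \eqref{eq:two} and \eqref{eq:delta} give
\[
\sum_{i,j,a}\delta_{aa}(1-x_a^2)=\sum_{i,j}\tr\Delta_iQ_j=\frac{1+s}{s}\|\Omega\|_F^2.
\]
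Combining this with \eqref{eq:start}, \eqref{eq:diag} and \eqref{eq:D}, we arrive at
\[
\nu(n-R)\ell\geq\sum_{i,j}\tr P_ih(S_{ij})+\Big(\frac1s-\frac1{2s}\Big)\|\Omega\|_F^2+\Big(1-\frac{2sm}{(1+s)^2}\Big)g.
\]
The coefficient of $g$ is positive by \eqref{eq:m}, because
\[
(1+s)^2-2s(3-2s)=(2s-1)^2+s^2>0.
\]
Finally, $h(1)=0$. Thus the terms with $i=j$ vanish, and \eqref{eq:swap} lets us replace $P_i$ by $Q_i$ in the sum of the others. \qed
\end{prf}

\section{Improving the Welch Bound}

We first construct the packings that will attain our bounds. Bukh and Cox \cite{BukCox} build their Gram matrices from the signs of the inner products in an ETF. We take orthogonal complements first, and use unitary polar factors in place of signs. The related operation of following a spatial complement by a Naimark complement \cite{CasFicMixWanZho} gives the same parameters, but its output is tight, and hence cannot be equi-isoclinic in our range.

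\begin{lemma}\label{lem:construct}
Let $0<s<1$, and let $Q_1,\ldots,Q_n$ be orthogonal projections of rank $q$ on $\F^k$ with $\sum_iQ_i=RI$. Suppose that for all $i,j$, either $Q_i=Q_j$ or $Q_iQ_jQ_i=s^2Q_i$. Then some $X\in N(d,r,n)$ has $\nu=R/(1+s)$. Moreover, $X$ is equi-isoclinic: $X_i^*X_j/\mu(X)$ is unitary for all $i\neq j$.
\end{lemma}

\begin{prf}
Here $R=nq/k<n/2$. Write $P_i=I-Q_i=Z_iZ_i^*$ with $Z_i\in\F^{k\times r}$, and define $K_{ij}$, $S_{ij}$ and $J_{ij}$ as before. The matrix $Z=[Z_1|\cdots|Z_n]$ has rank $k$, since $ZZ^*=(n-R)I$.

By \eqref{eq:two}, $S$ acts as $s$ or $1$ on $\im Q_i+\im Q_j$, and it is the identity on the orthogonal complement. Consequently,
\[
I-S=\frac{I-K^2}{1+s},\qquad J=KS^{-1}=K+\frac{K(I-K^2)}{s(1+s)},\qquad JP_i=P_jJ.
\]
Let $A$ be the Hermitian matrix with blocks $A_{ij}:=Z_i^*J_{ij}Z_j$. Each block is unitary, and $A_{ii}=I$. We have $KZ_i=(I-Q_j)Z_i$ and
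\[
K(I-K^2)Z_i=(I-Q_j)P_iQ_jZ_i=P_iQ_jZ_i-(1-s^2)Q_jZ_i,
\]
where all three expressions vanish if $Q_i=Q_j$. Summing over $j$ gives
\[
\sum_jZ_jA_{ji}=\sum_jJ_{ij}Z_i=\Big(n-R+\frac{sR}{1+s}\Big)Z_i=\lambda Z_i,
\qquad\lambda:=n-\frac{R}{1+s}.
\]
Thus $A$ acts as $\lambda$ on the $k$-dimensional space $\im Z^*$.

Now take $v=(v_i)\in\ker Z$ and put $w_i=Z_iv_i$. Then $\sum_{i,j}w_i^*K_{ij}w_j=\|\sum_iw_i\|^2=0$. Since $J-K=(I-S)^{1/2}J(I-S)^{1/2}$, Cauchy--Schwarz gives
\[
v^*Av=\sum_{i,j}w_i^*(J_{ij}-K_{ij})w_j\leq\sum_{i,j}w_i^*(I-S_{ij})w_i
=\sum_{i,j}\frac{w_i^*Q_jw_i}{1+s}=\frac{R}{1+s}\|v\|^2.
\]
As $R/(1+s)<n/2<\lambda$, the matrix $(\lambda I-A)/(\lambda-1)$ is positive semidefinite of rank $nr-k=d$. Its diagonal blocks are $I$, so it equals $X^*X$ for some $X\in N(d,r,n)$. Its other blocks are unitaries divided by $\lambda-1$, and hence $\nu=n-\lambda$. \qed
\end{prf}

\begin{thm}\label{thm:welch}
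Let $n\geq4$, $0<q<r$, $k=r+q$ and $d=nr-k$.
\begin{enumerate}
\item[(a)] If $(n-2)q\leq r$, then the minimum of $\mu$ over $N(d,r,n)$ is $1/(n-2)$.
\item[(b)] If $(n-2)q\geq r$, then every $X\in N(d,r,n)$ satisfies
\[
\mu(X)\geq\frac{r}{(n-1)(r-q+q\sigma)},\qquad\sigma=\sqrt{\frac{nq-k}{k(n-1)}}.
\]
Some $X$ attains this bound if and only if an $\mathrm{EITFF}_\F(k,q,n)$ exists.
\end{enumerate}
\end{thm}

\begin{prf}
For (a), the lower bound is the spark bound in \eqref{eq:known}. Let $z_1,\ldots,z_n$ be unit vectors forming a regular simplex in $\R^{n-1}$. Apply Lemma~\ref{lem:construct} to $Q_i=z_iz_i^*\otimes I_q$, for which $R=n/(n-1)$ and $s=1/(n-1)$. This produces subspaces of dimension $r'=(n-2)q$ in dimension $(n-1)r'-q$ with $\nu=1$, that is, $\mu=1/(n-2)$. Their direct sum with $r-r'$ copies of the simplex has the required dimensions and the same coherence.

For (b), given $R\in[\frac{n}{n-1},n)$, put $s=s(R):=\sqrt{(R-1)/(n-1)}\in[\frac1{n-1},1)$. Then $n-R=(n-1)(1-s^2)$, and
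\begin{equation}\label{eq:phi}
\varphi(R):=\frac{R}{1+s}=\frac{(n-1)(1-s)R}{n-R}=(n-1)(s-1)+\frac{n}{1+s}.
\end{equation}
The last expression has positive derivative for $s\geq1/(n-1)$, so $\varphi$ is strictly increasing. Also,
\[
ns-R=(1-s)\big((n-1)s-1\big)\geq0.
\]
Put $R_0:=nq/k\in[\frac n{n-1},\frac n2)$. Since $R_0/(n-R_0)=q/r$, the claimed bound is $\nu\geq\varphi(R_0)$. If an $\mathrm{EITFF}_\F(k,q,n)$ exists, then its constant is $s(R_0)$, and Lemma~\ref{lem:construct} gives equality. It remains to suppose that $\nu\leq\varphi(R_0)$, and to deduce both that $\nu=\varphi(R_0)$ and that the EITFF exists.

We have $\nu<\varphi(n/2)=(n-1)(1-s(n/2))$. Hence $1/\mu>(n-1)s(n/2)$, and \eqref{eq:nup} gives $p>1/2$.

Since $\ell\leq nr$, the duals of $X$ have only finitely many redundancies. Choose a dual with the largest redundancy $R\geq R_0$, taking it to be standard if $R=R_0$, and put $s=s(R)$. Let $E$ be a subspace of dimension $e$ with $0<e<\ell$. A surjection with kernel $E$ gives a dual of redundancy
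\[
\frac{R\ell-ne+\sum_i\dim(E\cap V_i)}{\ell-e}\leq R.
\]
Thus $\sum_i\dim(E\cap V_i)\leq(n-R)e$. By Lemma~\ref{lem:balance}, we may take our dual to be $s$-balanced. As $\nu\leq\varphi(R_0)\leq\varphi(R)$, Lemma~\ref{lem:main} applies, with $\eta<1$. Therefore,
\begin{equation}\label{eq:linear}
h(x)\geq1-x-\frac{(x-s)^2}{2s}=1-\frac s2-\frac{x^2}{2s}\qquad(0\leq x\leq1),
\end{equation}
with equality only at $x=s$. Next, $\sum_{i\neq j}\tr Q_i=(n-1)R\ell$, while \eqref{eq:two} gives
\begin{equation}\label{eq:second}
\sum_{i\neq j}\tr Q_iS_{ij}^2=\Big\|\sum_iQ_i\Big\|_F^2-R\ell=\|\Omega\|_F^2+(n-1)s^2R\ell.
\end{equation}
When we substitute these into \eqref{eq:key}, the terms involving $\Omega$ cancel, leaving
\[
\nu(n-R)\ell\geq(n-1)(1-s)R\ell.
\]
By \eqref{eq:phi}, this says $\nu\geq\varphi(R)$. Hence $R=R_0$, the dual is standard, and $\nu=\varphi(R_0)$.

Furthermore, \eqref{eq:linear} must be an equality at every eigenvalue of $S_{ij}$ on $\im Q_i$, for all $i\neq j$. This means that $Q_iQ_jQ_i=s^2Q_i$, and then \eqref{eq:second} forces $\Omega=0$. The $Q_i$ therefore form an $\mathrm{EITFF}_\F(k,q,n)$. \qed
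\end{prf}

To compare (b) with the Welch bound, consider the list made of $r-q$ copies of $1$ and $q$ copies of $\sigma$. Its mean square is $d/(k(n-1))$. The Welch bound thus says that $1/((n-1)\mu)$ is at most the quadratic mean of this list, and Theorem~\ref{thm:welch} replaces the quadratic mean by the arithmetic mean. The improvement is always strict, and for fixed $r$ and $q$ it tends to a constant factor greater than $1$ as $n\to\infty$. Since $\varphi(\frac n{n-1})=1$ and $\varphi$ is strictly increasing, the bound also exceeds the spark bound whenever $(n-2)q>r$.

Taking $q=1$ gives the following.

\begin{cor}\label{cor:etf}
Suppose there is an ETF of $n$ vectors in $\F^k$ with $n>k\geq3$, and let $\sigma$ be its coherence. Then the least block coherence of $n$ subspaces of dimension $k-1$ in $\F^{n(k-1)-k}$ is
\[
\frac{k-1}{(n-1)(k-2+\sigma)}.
\]
\end{cor}

Many infinite families of ETFs are listed in \cite{FicMix}, and \cite{Harmonic,Symmetric} supply EITFFs with $q>1$. The optimal packings given by Lemma~\ref{lem:construct} are equi-isoclinic and exceed the Welch bound, so they are not tight. Table~\ref{tab} gives some examples.

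\begin{table}
\centering
\caption{Some optimal packings. The last column is the best upper bound on $1/\mu$ given by \eqref{eq:known}. For the ingredients, see \cite{FicMix} and \cite[Example~3.7]{IveO}.}
\label{tab}
\begin{tabular}{crrrlcr}
\hline
$\F$ & $d$ & $r$ & $n$ & ingredient & optimal $1/\mu$ & earlier bound\\
\hline
$\R$ & 9 & 2 & 6 & $3\times6$ ETF & $(5+\sqrt5)/2\approx3.618$ & 3.873\\
$\R$ & 10 & 3 & 5 & $\mathrm{EITFF}_\R(5,2,5)$ & $8/3$ & 2.828\\
$\C$ & 11 & 2 & 7 & $3\times7$ ETF & $3+\sqrt2\approx4.414$ & 4.690\\
$\C$ & 15 & 2 & 9 & $3\times9$ ETF & $6$ & 6.325\\
$\C$ & 33 & 2 & 18 & $3\times9$ ETF, twice (Theorem~\ref{thm:bc}) & $13$ & 13.675\\
$\R$ & 35 & 4 & 10 & $5\times10$ ETF & $15/2$ & 7.937\\
$\R$ & 161 & 6 & 28 & $7\times28$ ETF & $24$ & 24.920\\
$\R$ & 6049 & 22 & 276 & $23\times276$ ETF & $265$ & 268.933\\
\hline
\end{tabular}
\end{table}

\section{A Second Bound via Linear Programming}

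Now let $q=1$. By the Gerzon bound, an ETF in $\F^k$ has at most $n_0$ vectors, and an ETF with $n_0$ vectors has coherence $s$, where
\begin{equation}\label{eq:gerzon}
(n_0,s):=\Big(k^2,\frac1{\sqrt{k+1}}\Big)\ \text{ if }\F=\C,
\qquad
(n_0,s):=\Big(\frac{k(k+1)}2,\frac1{\sqrt{k+2}}\Big)\ \text{ if }\F=\R.
\end{equation}
For $n>n_0$, the bound in Theorem~\ref{thm:welch}(b) is therefore not attained. As in \cite{MagMixPar}, we improve it with the polynomials $C_1(y):=y-1/k$ and
\[
C_2(y):=
\begin{cases}
y^2-\dfrac{4}{k+2}\,y+\dfrac{2}{(k+1)(k+2)}&\text{if }\F=\C,\\[3mm]
y^2-\dfrac{6}{k+4}\,y+\dfrac{3}{(k+2)(k+4)}&\text{if }\F=\R.
\end{cases}
\]
By the addition formula \cite{DelGoeSei}, any unit vectors $z_1,\ldots,z_n\in\F^k$ satisfy
\begin{equation}\label{eq:positive}
\sum_{i,j}C_2(|\langle z_i,z_j\rangle|^2)\geq0.
\end{equation}

\begin{thm}\label{thm:bc}
Let $k\geq3$, $n\geq4$ and $d=n(k-1)-k$, and define $n_0$ and $s$ by \eqref{eq:gerzon}. Then every $X\in N(d,k-1,n)$ satisfies
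\[
\mu(X)\geq\Big(n-1-\frac{n}{k(1+s)}\Big)^{-1}.
\]
Some $X$ attains this bound if and only if $n_0$ divides $n$ and there is an ETF of $n_0$ vectors in $\F^k$.
\end{thm}

\begin{prf}
Put $R=n/k$, so that the claim is $\nu\geq R/(1+s)$. If $n_0$ divides $n$ and the ETF exists, repeat each of its vectors $n/n_0$ times and apply Lemma~\ref{lem:construct} to get equality. As before, we now suppose $\nu\leq R/(1+s)$ and deduce equality and the stated conditions.

We have $1/k\leq s\leq1/2$ and $k(1+s)\geq4$. Thus $R\leq ns$ and $\nu\leq n/4$. By \eqref{eq:nup},
\[
p\geq(1-\nu/n)^2\geq\frac9{16},\qquad\text{and so}\qquad\eta\leq\frac79.
\]

Take a standard dual. We check \eqref{eq:stable}. If $k\geq4$, then $s>1/(k-1)$, so $(1+s)(n-R)>n$ and the condition is automatic. If $k=3$, let $E$ have dimension $e\in\{1,2\}$. Lemma~\ref{lem:dual}(iii), applied to the quotient by $E$, gives
\[
\sum_i\dim(E\cap V_i)\leq2n-np(3-e)\leq\frac78ne.
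\]
This suffices, because $s>1/3$ implies $(1+s)(n-R)>8n/9$. By Lemma~\ref{lem:balance}, we may take the dual to be $s$-balanced.

Write $Q_i=z_iz_i^*$ and $x_{ij}=|\langle z_i,z_j\rangle|$. Since $S_{ij}z_i=x_{ij}z_i$ and $h(1)=0$, Lemma~\ref{lem:main} becomes
\begin{equation}\label{eq:rankone}
\nu n(k-1)\geq\sum_{i,j}h(x_{ij})+\frac1{2s}\|\Omega\|_F^2.
\end{equation}
Consider the linear program
\begin{align*}
\text{minimize }\ &c_0\\
\text{subject to }\ &f=c_0+c_1C_1+c_2C_2,\qquad c_1\leq\tfrac1{2s},\qquad c_2\leq0,\\
&f(x^2)\geq1-h(x)\quad\text{for all }x\in[0,1].
\end{align*}
We have $\sum_{i,j}C_1(x_{ij}^2)=\|\Omega\|_F^2$. By \eqref{eq:positive} and \eqref{eq:rankone}, every feasible point therefore gives
\begin{equation}\label{eq:lp}
\nu n(k-1)\geq(1-c_0)n^2+\Big(\frac1{2s}-c_1\Big)\|\Omega\|_F^2\geq(1-c_0)n^2.
\end{equation}

Our pointwise constraint is stronger than the constraint $f(x^2)\geq x$ in \cite{MagMixPar}. Nevertheless, we show that the Hermite interpolant used in \cite{MagMixPar,Gla} is still feasible. It is
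\[
f(y)=\frac{-y^2+(1+2s+3s^2)y+s^2(1+2s)}{2s(1+s)^2},
\]
and it satisfies
\[
f(x^2)=x+\frac{(1-x)(x-s)^2(x+1+2s)}{2s(1+s)^2}.
\]
It follows that
\begin{equation}\label{eq:slack}
f(x^2)-1+h(x)=\frac{(1-x)(x-s)^2}{2s}\bigg[\frac{x+1+2s}{(1+s)^2}-\frac{\eta}{1+x}\bigg].
\end{equation}
Since $s\leq1/2$, the bracket is at least $8/9-7/9>0$ on $[0,1]$.

Clearly $c_2<0$. Let $-b$ be the linear coefficient of $C_2$. Over either field, $b>2s^2$, and so
\[
c_1=\frac{1+2s+3s^2-b}{2s(1+s)^2}<\frac1{2s}.
\]
To find $c_0$, define $L(u):=(u(1)+(n_0-1)u(s^2))/n_0$ for polynomials $u$. Then $L(y)=1/k$, while $L(y^2)$ is $2/(k(k+1))$ over $\C$ and $3/(k(k+2))$ over $\R$. Hence $L(C_1)=L(C_2)=0$, and
\[
1-c_0=L(1-f)=\frac{n_0-1}{n_0}(1-s)=\frac{L(1-y)}{1+s}=\frac{k-1}{k(1+s)}.
\]
Now \eqref{eq:lp} gives $\nu\geq R/(1+s)$.

Equality thus holds throughout. Since $c_1<1/(2s)$, we get $\Omega=0$, and \eqref{eq:slack} shows that every $x_{ij}$ lies in $\{s,1\}$. If the line spanned by $z_i$ occurs $t$ times, then
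\[
t+(n-t)s^2=\sum_jx_{ij}^2=\frac nk.
\]
Comparing this with $1+(n_0-1)s^2=n_0/k$ gives $t=n/n_0$. Hence $n_0$ divides $n$, and the distinct lines form an ETF of $n_0$ vectors. \qed
\end{prf}

Theorem~\ref{thm:bc} agrees with Theorem~\ref{thm:welch}(b) at $n=n_0$ and is stronger for all $n>n_0$. Setting $k=2$ in its formula gives the Bukh--Cox bound for $d+2$ lines. The required ETFs are known over $\R$ for $k\in\{3,7,23\}$. Over $\C$, they are known for many $k$, including $k=3$, and Zauner \cite{Zau} conjectured that they always exist. The case $k=3$ gives

\begin{cor}
Let $n\geq4$. Any $n$ planes in $\F^{2n-3}$ have block coherence
\[
\mu\geq\frac{9}{7n-9}\quad\text{if }\F=\C,
\qquad\qquad
\mu\geq\frac{12}{(7+\sqrt5)n-12}\quad\text{if }\F=\R.
\]
The first bound is attained if and only if $9$ divides $n$, and the second if and only if $6$ divides $n$.
\end{cor}

Finally, adjoining a new subspace orthogonal to all the others changes neither the excess nor the coherence. So whenever $k\geq3$ and an ETF of $n_0$ vectors in $\F^k$ exists, the optimal value of $1/\mu$ is within $n_0$ of the bound in Theorem~\ref{thm:bc} for every $n\geq n_0$.

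\begin{thebibliography}{99}

\bibitem{LemSei}
P.~W.~H. Lemmens and J.~J. Seidel, ``Equi-isoclinic subspaces of Euclidean spaces,'' \textit{Indag. Math.}, vol.~35, 1973.

\bibitem{EldKupBol}
Y.~C. Eldar, P.~Kuppinger, and H.~B\"olcskei, ``Block-sparse signals: Uncertainty relations and efficient recovery,'' \textit{IEEE Trans. Signal Process.}, vol.~58, 2010.

\bibitem{CalThoXie}
R.~Calderbank, A.~Thompson, and Y.~Xie, ``On block coherence of frames,'' \textit{Appl. Comput. Harmon. Anal.}, vol.~38, 2015.

\bibitem{Harmonic}
M.~Fickus, J.~W. Iverson, J.~Jasper, and D.~G. Mixon, ``Harmonic Grassmannian codes,'' arXiv:2112.14267.

\bibitem{Radon}
M.~Fickus, E.~Gomez-Leos, and J.~W. Iverson, ``Radon--Hurwitz Grassmannian codes,'' arXiv:2404.06417.

\bibitem{Symmetric}
M.~Fickus, J.~W. Iverson, J.~Jasper, and D.~G. Mixon, ``Totally symmetric Grassmannian codes,'' arXiv:2406.19542.

\bibitem{BukCox}
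B.~Bukh and C.~Cox, ``Nearly orthogonal vectors and small antipodal spherical codes,'' \textit{Israel J. Math.}, vol.~238, 2020.

\bibitem{MagMixPar}
M.~Magsino, D.~G. Mixon, and H.~Parshall, ``A Delsarte-style proof of the Bukh--Cox bound,'' arXiv:1902.00926.

\bibitem{Gla}
A.~Glazyrin, ``Moments of isotropic measures and optimal projective codes,'' arXiv:1904.11159.

\bibitem{DhiHeaStrTro}
I.~S. Dhillon, R.~W. Heath, Jr., T.~Strohmer, and J.~A. Tropp, ``Constructing packings in Grassmannian manifolds via alternating projection,'' \textit{Exp. Math.}, vol.~17, 2008.

\bibitem{IveO}
J.~W. Iverson and K.~R. O, ``Dimension-counting bounds for equi-isoclinic subspaces,'' arXiv:2511.20642.

\bibitem{Bar}
F.~Barthe, ``On a reverse form of the Brascamp--Lieb inequality,'' \textit{Invent. Math.}, vol.~134, 1998.

\bibitem{For}
J.~Forster, ``A linear lower bound on the unbounded error probabilistic communication complexity,'' \textit{J. Comput. System Sci.}, vol.~65, 2002.

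\bibitem{BenCarChrTao}
J.~Bennett, A.~Carbery, M.~Christ, and T.~Tao, ``The Brascamp--Lieb inequalities: Finiteness, structure and extremals,'' \textit{Geom. Funct. Anal.}, vol.~17, 2008.

\bibitem{AvrSeiSim}
J.~Avron, R.~Seiler, and B.~Simon, ``The index of a pair of projections,'' \textit{J. Funct. Anal.}, vol.~120, 1994.

\bibitem{CasFicMixWanZho}
P.~G. Casazza, M.~Fickus, D.~G. Mixon, Y.~Wang, and Z.~Zhou, ``Constructing tight fusion frames,'' \textit{Appl. Comput. Harmon. Anal.}, vol.~30, 2011.

\bibitem{FicMix}
M.~Fickus and D.~G. Mixon, ``Tables of the existence of equiangular tight frames,'' arXiv:1504.00253.

\bibitem{DelGoeSei}
P.~Delsarte, J.~M. Goethals, and J.~J. Seidel, ``Bounds for systems of lines, and Jacobi polynomials,'' \textit{Philips Res. Rep.}, vol.~30, 1975.

\bibitem{Zau}
G.~Zauner, ``Quantendesigns: Grundz\"uge einer nichtkommutativen Designtheorie,'' Ph.D. dissertation, University of Vienna, 1999.

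\end{thebibliography}
\end{document}
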